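# Neutrality Helps: A Proof Without Mixing Times

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Doerr, Gnewuch, Hebbinghaus, and Neumann showed that a layer of constant fitness can reduce the optimization time of the (1+1) EA from exponential to polynomial. We give a simpler proof of their theorem. For even $n$, any layer value strictly between $n/2$ and $n$, and any initial solution, the expected optimization time on their function PEAK with neutrality is $O(n^2\log n)$. The analysis of the mixing time is replaced by an estimate for a single mutation step. We also give a short proof of their exponential lower bound for the algorithm without neutrality, started from a uniformly random solution.**

## I. INTRODUCTION

A redundant encoding allows an evolutionary algorithm to move through the search space without changing its fitness. Whether such neutral moves pay off is a long-standing question. Galván-López and Poli [8, 9] studied it experimentally in a model where one additional bit switches the fitness to a constant value.

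Doerr, Gnewuch, Hebbinghaus, and Neumann [4] analyzed this model rigorously. Their main result is that, for a function called PEAK and a layer value $cn$ with $1/2<c<1$, the (1+1) EA has expected optimization time $O(n^2\log n)$ [4, Theorem 10]. Without neutrality it needs exponential time with probability $1-o(1)$ [4, Theorem 8]. We know of no other proof of the upper bound.

The difficult part is the time the algorithm needs to get from the layer to the peak, which consists of the strings with exactly $n/2$ ones. In [4], the distribution of each bit after $n\log n$ steps is computed, the whole string is shown to be nearly uniform, and the density of the peak is estimated by Stirling's formula. The resulting success probability of one step is then turned into a waiting time. This last inference needs a further argument, not given in [4], because consecutive solutions are strongly dependent.

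Walks on plateaus have since been treated by Markov chain methods [1], Fourier analysis [5], and drift analysis [11]. Bian et al. [2] and C. Doerr and Krejca [6] bound the time to obtain a sufficiently large majority of ones. In their setting a jump beyond the threshold is a success, whereas our target must be hit exactly. Drift theorems that account for overshooting a target appear in [3]. The final part of the optimization resembles LeadingOnes under a cardinality constraint, which is analyzed in [7].

Our proof needs neither the distribution of the current solution nor the size of the peak. Mutation pulls the number of ones towards $n/2$, and the only obstacle is that it may jump past this value. We observe that the expected overshoot is at most $e$ times the probability of an exact hit. Consequently the distance from $n/2$, plus an offset, decreases in expectation at every point of the layer.

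The division of the run into three phases and the estimates for the first and third phase are taken from [4]. Additive drift is due to He and Yao [10], and potentials with a large gap at the target are common in that method (see [11]). Stopping a sum of independent variables at its first visit to a level is a classical device, familiar from the proofs of maximal inequalities. Our contribution is the use of these tools for the second phase.

Section II describes the model and proves two lemmas. Section III treats PEAK without neutrality. Section IV contains the proof of the main theorem, which does not depend on Section III. Section V concludes.

## II. THE ALGORITHM AND THE NEUTRALITY LAYER

Throughout, $n\ge 2$ is even, as in the analysis of PEAK in [4], and $m=n+1$. A function $f:\{0,1\}^n\to\mathbb R$ is extended to $\{0,1\}^m$ by

$$f^*(x):=\begin{cases} f(x_1,\dots,x_n) & :\ x_m=0\\ f_{layer} & :\ x_m=1.\end{cases}$$

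We call $x_m$ the neutrality bit.

*Algorithm 1: (1+1) EA*

1) Start with some $x\in\{0,1\}^m$.
2) Repeat
   - Obtain an offspring $y$ from $x$ by flipping the bits independently, each with probability $1/m$.
   - Replace $x$ by $y$ if $f^*(y)\ge f^*(x)$.

Without neutrality, the algorithm runs on $f$ with string length $n$ and mutation probability $1/n$. The optimization time counts the solutions generated up to and including the first optimal one.

We write $|x|_1$ and $|x|_0$ for the numbers of ones and zeros among the first $n$ bits, and set

$$s(x):=|x|_1-n/2,\qquad d(x):=|s(x)|.$$

We call $d(x)$ the distance of $x$. We will repeatedly use $(1-1/m)^n\ge 1/e$.

The first lemma is the additive drift theorem [10], whose proof we include for completeness.

*Lemma 1:* Let $(X_t)$ be a Markov chain on a finite set with a fixed initial state, and let $T$ be the first time it is in a set $Q$. Let $g\ge0$ be a function on the states, and suppose that from every state outside $Q$ one step decreases $g$ by at least $\delta>0$ in expectation. Then $E[T]\le g(X_0)/\delta$.

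*Proof:* Summing the expected decreases over the first $t$ steps gives

$$0\le E[g(X_{\min\{t,T\}})]\le g(X_0)-\delta\,E[\min\{t,T\}].$$

Now let $t\to\infty$. ∎

The second lemma concerns a single mutation and takes the place of the mixing time analysis.

*Lemma 2:* Let $y$ be the offspring of $x\in\{0,1\}^m$, and let $h:=\mathrm{Prob}(d(y)=0)$. Then

$$E[d(y)]\le\Big(1-\frac2m\Big)d(x)+2eh.$$

*Proof:* By the symmetry between zeros and ones, we may assume $s(x)\ge0$. Linearity of expectation gives

$$E[s(y)]=s(x)+\frac{|x|_0-|x|_1}{m}=\Big(1-\frac2m\Big)d(x).$$

We have $d(y)=s(y)+2u$, where $u:=\max\{0,-s(y)\}$ is the overshoot. So it suffices to show $E[u]\le eh$.

Carry out the mutation one position at a time, from $1$ to $n$. Let $A$ be the event that the string has $s=0$ at some moment of this process, including its start and its end. Since $s$ is an integer and moves by at most one at a time, $u=0$ unless $A$ occurs.

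If $A$ occurs, let $F$ be the number of flips made after the first such moment. Then $u\le F$, and $F=0$ implies $d(y)=0$. Whatever happened up to that moment, the at most $n$ remaining positions flip independently with probability $1/m$. Therefore $E[F\mid A]\le1$ and $\mathrm{Prob}(F=0\mid A)\ge1/e$, which gives

$$E[u]\le\mathrm{Prob}(A)\le eh.\qquad∎$$

## III. ANALYSIS FOR PEAK

In our notation, the function introduced in [4] is

$$PEAK(x):=\begin{cases} d(x) & :\ d(x)>0\\ n+LeadingOnes(x) & :\ d(x)=0,\end{cases}$$

where $LeadingOnes(x)$ is the length of the longest prefix of $x$ consisting of ones. The strings with $d(x)=0$ form the peak, and the unique optimum is $1^{n/2}0^{n/2}$.

Without neutrality, selection drives the algorithm away from the peak. The following statement is [4, Theorem 8] with an explicit error term.

*Theorem 3:* Started from a uniformly random solution, the (1+1) EA on $PEAK$ has optimization time at least $(n/4)^{n/2}$ with probability $1-O(n^{-1/2}\log n)$.

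*Proof:* We bound the probability of reaching the peak within $(n/4)^{n/2}$ steps. Put $r:=\lceil2\log_2n\rceil$ and $\beta:=\binom n{n/2}2^{-n}$, and recall that $\beta=O(n^{-1/2})$. The initial distance is less than $r$ with probability at most $2r\beta$. Otherwise the distance is at least $r$ until the peak is reached, since it equals the fitness and so cannot decrease.

Consider a distance $j$ with $r\le j<n/2$. Flipping one bit of the minority value and no other bit increases the distance. Hence at most $en$ steps are spent at distance $j$ in expectation. Each of them reaches the peak only if at least $j$ bits flip, which has probability at most $\binom njn^{-j}\le1/j!\le2^{1-j}$. The peak is therefore entered from one of these distances with probability at most

$$\sum_{j\ge r}en\,2^{1-j}\le 4e/n.$$

At distance $n/2$, a step reaches the peak with probability at most $\binom n{n/2}n^{-n/2}=\beta(4/n)^{n/2}$. Over $(n/4)^{n/2}$ steps this contributes at most $\beta$. The total is at most $(2r+1)\beta+4e/n$. ∎

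## IV. NEUTRALITY HELPS, WITHOUT MIXING

We now prove the main theorem. The choice $f_{layer}=cn$ with $1/2<c<1$ gives [4, Theorem 10]. We write $H_k:=\sum_{i=1}^k1/i$.

*Theorem 4:* Let $n$ be even and $n/2<f_{layer}<n$. From every initial solution, the expected optimization time of the (1+1) EA on $PEAK^*$ is at most

$$em^2H_{n/2}+10m^2=O(n^2\log n).$$

*Proof:* Let $L:=\{x:x_m=1\}$ be the layer and $Q:=\{x:x_m=0,\ d(x)=0\}$ the peak. Points of $Q$ have fitness at least $n$, points of $L$ have fitness $f_{layer}$, and all other points have fitness at most $n/2$. The run thus consists of three phases, some possibly empty: outside $L\cup Q$, in $L$, and in $Q$.

(i) Outside $L\cup Q$, every offspring with a flipped neutrality bit lies in $L$ and is accepted. This phase takes at most $m$ steps in expectation.

(ii) Define the potential

$$g(x):=\begin{cases} d(x)+3em & :\ x\in L\\ 0 & :\ x\in Q.\end{cases}$$

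Let $x\in L$, and let $y$ and $h$ be as in Lemma 2. Note that $d(y)$ is independent of whether the neutrality bit flips.

- With probability $1-1/m$ that bit does not flip. Then $y$ is accepted, and by Lemma 2 the expected decrease of $g$ is at least $2d(x)/m-2eh$.
- With probability $h/m$ it flips and $d(y)=0$. Then $y\in Q$ is accepted, and $g$ decreases by at least $3em$.
- In the remaining case $y$ is rejected.

The expected decrease of $g$ is therefore at least

$$\Big(1-\frac1m\Big)\Big(\frac{2d(x)}m-2eh\Big)+3eh\ \ge\ \frac{d(x)}m+eh.$$

This is at least $1/m$, because either $d(x)\ge1$, or $d(x)=0$ and $h\ge(1-1/m)^n\ge1/e$. By Lemma 1, applied to the process on $L\cup Q$, the phase takes at most $m(n/2+3em)\le9m^2$ steps in expectation.

(iii) In $Q$ the number $k$ of leading ones never decreases. If $k<n/2$, there are $n/2-k$ ones to the right of the first zero. Flipping exactly this zero and one of these ones increases $k$ and stays in $Q$. This happens with probability at least $(n/2-k)/(em^2)$. Summing the waiting times over $0\le k<n/2$ gives at most $em^2H_{n/2}$ steps in expectation.

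Adding the three phases and the initial solution, and using $1+m\le m^2$, proves the theorem. ∎

## V. CONCLUSIONS

We have proved the separation of [4] without considering the mixing time of the (1+1) EA. For the upper bound, the only information needed about the walk on the layer is that a mutation which passes through the middle level ends there with constant probability and overshoots it only slightly in expectation.

Our bound $O(n^2)$ for the second phase is weaker than the intermediate estimate $O(n^{3/2})$ stated in [4]. This does not affect the theorem, since the bound for the third phase dominates both. We have not revisited the results of [4] on ONEMAX, on trap functions, or on layer values below $n/2$. It would be interesting to see whether the overshoot estimate also simplifies other analyses in which a Hamming level must be hit exactly.
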